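\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Aff}{Aff}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\title{Scattering Networks of Polynomial Size\\ on Noncommutative Finite Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scattering transform on a finite group $G$, whose wavelets are class functions, is invariant under left and right translations when its low-pass filter is the mean. The known estimates then ask for about $|G|$ layers to capture half of the energy of a signal, which is $n!$ layers on the symmetric group $S_n$. We prove that a single explicit wavelet on $S_n$ needs only polynomially many layers in $n$. More generally, every finite group has a network with one wavelet whose depth is polynomial in $\log|G|$ and in the size of the conjugacy classes needed to generate $G$ step by step. For nonabelian finite simple groups we prove a converse: no choice of wavelets does better than a fixed power of the size of the smallest nontrivial conjugacy class. We also show that on $S_n$ diffusion wavelets have polynomial depth, while dyadic Shannon wavelets have at least exponential depth. The main tool is an inequality that measures how the modulus lowers frequencies on a noncommutative group.

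\noindent\textbf{Keywords:} scattering, energy decay, invariance, conjugacy classes, symmetric group.
\end{abstract}

\tableofcontents

\section{Introduction}

A scattering network \cite{Mallat} alternates wavelet convolutions with the modulus, and outputs an average of each signal that it produces. Only finitely many layers can be computed, so a basic question about such a network is how deep it must be to capture the energy of its input.

Arias, Barbieri and Hern\'andez \cite{ABH} constructed scattering networks on any finite group $G$, with signals on permutations as one of their motivations. Their main decay estimate assumes that the Fourier coefficients of the low-pass filter never vanish. Such a filter is invertible, so the features are not invariant. If the filter is the mean over $G$, the features are invariant, but the decay factor given by \cite[Section 5]{ABH} is only $1-1/|G|$ per layer.

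On abelian groups, better estimates come from demodulation: the modulus does not see multiplication by a character, so it moves a narrow frequency band to the origin. This argument is not available on $S_n$, which has two characters of degree one, nor on a nonabelian simple group, which has one. In this work we replace it by an argument that uses the fact that the wavelets are class functions. It shows that the depth can be bounded in terms of the conjugacy classes of $G$, with only a logarithmic dependence on its order.

\subsection{Results}

Section \ref{sec:prelim} recalls the networks of \cite{ABH}. Their wavelets are
\[
\psi_j=\sum_{\pi\in\widehat G}d_\pi\gamma_j(\pi)\chi^\pi,\qquad\text{with}\qquad\sum_{j=0}^J|\gamma_j(\pi)|^2=1 .
\]
We call the kernel $\gamma$ \emph{invariant} if the low-pass filter is $\psi_0=1$. Its \emph{depth} $\tau(\gamma)$ is the least number of layers that capture half of the energy of every signal. Then $\tau(\gamma)\lceil\log_2(1/\varepsilon)\rceil$ layers capture all but a fraction $\varepsilon$.

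Let $\kappa(G)$ be the least $\kappa$ such that $G$ can be reduced to the trivial group by repeatedly taking the quotient by the subgroup generated by a conjugacy class with at most $\kappa$ elements. For example, $\kappa(G)=1$ for nilpotent groups and $\kappa(S_n)\le\binom n2$. Our main result, Theorem \ref{th:single} together with Corollary \ref{cor:main}, is that every finite group has an invariant kernel with \emph{one} wavelet such that
\[
\tau(\gamma)\le C\,\kappa(G)^6(\log_2|G|)^8 .
\]
With one wavelet the scattering tree is a path, so this bounds the total number of convolutions. On $S_n$ the kernel is
\[
\gamma_1(\pi)=\frac{1+\ii\lambda_\pi}{\sqrt{1+\lambda_\pi^2}},\qquad \lambda_\pi=\frac{\chi^\pi((1\,2))}{d_\pi},
\]
for nontrivial $\pi$, and $\tau(\gamma)\le 2+32n^6$. The bounds survive, up to a constant, if this wavelet is added with a fixed weight to any other invariant kernel, such as one learned from data.

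With Theorem \ref{th:multi} we obtain polynomial bounds for a class of multiresolution kernels that includes the tight diffusion wavelets used in graph scattering. Some hypothesis on the wavelets is necessary: by Theorem \ref{th:shannon}, dyadic Shannon wavelets on $S_n$ have depth at least $e^{cn}$. Proposition \ref{pr:wide} shows that, if the number of wavelets is not restricted, the power of $\kappa(G)$ can be lowered to $1$ up to a logarithm, and this power cannot be improved.

Section \ref{sec:lower} contains lower bounds that hold for all invariant kernels. With Theorem \ref{th:simple} we determine the optimal depth of every nonabelian finite simple group up to a power:
\[
c\,\kappa(G)^{c}\le\min_\gamma\tau(\gamma)\le C\,\kappa(G)^{10}.
\]
Here and below $c,C>0$ are absolute constants unless stated otherwise.

All the upper bounds come from one inequality, Lemma \ref{lem:key}, and from the measures constructed in Section \ref{sec:rigid}. We have not optimized the exponents. Our results concern energy, and make no claim about the separation of orbits.

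\subsection{Related work}

On $\mathbb R^d$, energy preservation was proved in \cite{Mallat} under an admissibility condition. Decay rates were obtained in \cite{Waldspurger,WGB,CzajaLi}, and \cite{FG} shows that the decay can be arbitrarily slow. Getter \cite{Getter26} recently proved energy preservation, on $\mathbb R^d$ and on locally compact abelian groups, for all Parseval filter banks whose low-pass multiplier does not vanish at the origin.

On a graph with $N$ vertices, Zou and Lerman \cite{ZouLerman} obtained the factor $1-2/N$ for the spectral wavelets of \cite{Hammond}, and \cite{Perlmutter} has a result of the same kind for diffusion wavelets. The factor $1-1/|G|$ for finite groups appears also in \cite{Getter25}. That paper proves the factor $1-1/S$ on compact abelian groups when each wavelet has at most $S$ frequencies, which on a finite group requires at least $(|G|-1)/S$ wavelets. We know of no earlier bound on $S_n$ that is polynomial in $n$, for any invariant kernel.

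We follow a Dirichlet form along the network. This is in the spirit of the average frequency used in \cite{Mallat}, and the monotonicity of such forms is used in \cite{Getter26}. What is new is a lower bound for their decrease. Its proof applies Kato's inequality \cite{Kato} to the difference between a function and one of its translates. The idea of comparing an eigenfunction with its translates goes back to Choquet and Deny \cite{CD}, and Chung and Yau \cite{ChungYau} used invariance under conjugation to prove Harnack inequalities on graphs.

\section{$G$-wavelets and invariant scattering networks}\label{sec:prelim}

Let $G$ be a nontrivial finite group. We write $\EE f=|G|^{-1}\sum_xf(x)$, $\langle f,g\rangle=\EE f\overline g$, $\|f\|=\langle f,f\rangle^{1/2}$, $\|f\|_1=\EE|f|$ and $\Var f=\|f-\EE f\|^2$. Right translates are denoted by $f_t(x)=f(xt)$. For a subgroup $K$, the operator $P_Kf=|K|^{-1}\sum_{t\in K}f_t$ is an orthogonal projection.

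\subsection{The depth of a kernel}

For $\pi\in\widehat G$, with degree $d_\pi$ and character $\chi^\pi$, the operator $\Pi_\pi f=d_\pi\chi^\pi*f$ is the orthogonal projection onto the span $V_\pi$ of the matrix coefficients of $\pi$. Here $f*g(x)=|G|^{-1}\sum_yf(y)g(y^{-1}x)$. A kernel $\gamma=\{\gamma_j:\widehat G\to\mathbb C\}_{0\le j\le J}$ defines the wavelets $\psi_j=\sum_\pi d_\pi\gamma_j(\pi)\chi^\pi$, so that
\[
\psi_j*f=\sum_{\pi\in\widehat G}\gamma_j(\pi)\,\Pi_\pi f .
\]
These convolutions commute with left and right translations.

\begin{definition}
A kernel is \textbf{invariant} if $\sum_{j=0}^J|\gamma_j(\pi)|^2=1$ for all $\pi$, and $\gamma_0$ is the indicator function of the trivial representation.
\end{definition}

Fix an invariant kernel. As in \cite{ABH}, put $U[j]f=|\psi_j*f|$ for $1\le j\le J$, and $U[p]=U[j_m]\cdots U[j_1]$ for a path $p=(j_1,\dots,j_m)$ in $\Lambda^m=\{1,\dots,J\}^m$. The empty path gives the identity. The scattering coefficients are the numbers $S[p]f=\EE\,U[p]f$, which do not change when $f$ is translated on either side. The energy that reaches layer $m$ is
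\[
E_m(f)=\sum_{p\in\Lambda^m}\|U[p]f\|^2 .
\]
Since $\sum_{j\ge1}\|\psi_j*f\|^2=\Var f$, the map $f\mapsto(U[p]f)_{p\in\Lambda^m}$ is $1$-Lipschitz, and
\begin{equation}\label{eq:energy}
E_{m+1}(f)=\sum_{p\in\Lambda^m}\Var(U[p]f)=E_m(f)-\sum_{p\in\Lambda^m}|S[p]f|^2 .
\end{equation}

\begin{definition}
The \textbf{depth} $\tau(\gamma)$ of an invariant kernel is the least $m$ such that $E_m(f)\le\frac12\|f\|^2$ for all $f\in L^2(G)$.
\end{definition}

Since $E_{m+m'}(f)=\sum_{p\in\Lambda^m}E_{m'}(U[p]f)$, we have $E_m(f)\le2^{-\lfloor m/\tau(\gamma)\rfloor}\|f\|^2$ for all $m$.

\subsection{Averaging operators}

We call a probability measure $\mu$ on $G$ \emph{central} if it is a class function and $\mu(t^{-1})=\mu(t)$ for all $t$. Its \emph{averaging operator} is $Bf=\sum_t\mu(t)f_t$. This operator is self-adjoint, preserves nonnegative functions, and satisfies $B(f_s)=(Bf)_s$. It acts on $V_\pi$ as the scalar
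\[
\lambda_\pi=\sum_t\mu(t)\,\chi^\pi(t)/d_\pi\in[-1,1].
\]
Products and convex combinations of averaging operators are averaging operators.

The Dirichlet form of $B$ is $\cE_B(f)=\langle(I-B)f,f\rangle=\frac12\sum_t\mu(t)\|f-f_t\|^2$. The modulus lowers it by the amount
\begin{equation}\label{eq:delta}
\delta_B(f):=\cE_B(f)-\cE_B(|f|)=\sum_t\mu(t)\,\EE\big(|f||f_t|-\re\overline ff_t\big),
\end{equation}
where every term of the sum is nonnegative. We will often use the operator $Q=\frac14(I+B)^2$, for which
\begin{equation}\label{eq:Q}
\delta_Q=\tfrac12\delta_B+\tfrac14\delta_{B^2},\qquad\cE_Q(f)\le\min\{\cE_B(f),\|f\|^2\}.
\end{equation}

Since $B$ is a scalar on each $V_\pi$ and $\cE_B$ vanishes on constants, every invariant kernel satisfies $\sum_{j\ge1}\cE_B(\psi_j*f)=\cE_B(f)$. Hence, for every averaging operator $B$,
\begin{equation}\label{eq:balance}
\sum_{j=1}^J\cE_B(U[j]f)=\cE_B(f)-\sum_{j=1}^J\delta_B(\psi_j*f).
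\end{equation}

\section{The effect of the modulus}\label{sec:modulus}

In this section $\mu$ is a central measure, $B$ is its averaging operator and $Q=\frac14(I+B)^2$. For $v\in L^2(G)$ define
\[
\Gamma_s(v)=2\|v-v_s\|^2-\|v-v_{s^2}\|^2,\qquad\cR_\mu(v)=\sum_{s\in G}\mu(s)^2\max\{\Gamma_s(v),0\}.
\]
If $s$ is an involution, then $\Gamma_s(v)=2\|v-v_s\|^2$. In this case the function $v-v_s$ changes sign under translation by $s$, so the modulus must lower its Dirichlet form. The next lemma transfers this information back to $v$.

\begin{lemma}\label{lem:key}
Write $v=\omega|v|$ with $|\omega|=1$ on $G$, and put
\[
\eta=B|v|-\re(\overline\omega\,Bv)\ge0,\qquad W_s=v\,Bv_s-v_s\,Bv .
\]
Then
\[
\cR_\mu(v)\le2\big\langle\eta,\,|v|+B|v|\big\rangle+2\sum_s\mu(s)\|W_s\|_1 .
\]
\end{lemma}

\begin{proof}
Fix $s$ and let $b=v-v_s$. Write $b=\sigma|b|$ with $|\sigma|=1$, and put $\zeta=B|b|-\re(\overline\sigma Bb)\ge0$. Since $B$ is self-adjoint, $|b|=\overline\sigma b$ and $|v|=\overline\omega v$, we have
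\[
\langle\zeta,|v|\rangle=\langle\eta,|b|\rangle+\EE\re\big(\overline\sigma\,\overline\omega\,(b\,Bv-v\,Bb)\big)\le\langle\eta,|b|\rangle+\|W_s\|_1,
\]
because $b\,Bv-v\,Bb=W_s$. As $B$ commutes with right translations, the same computation applies to $v_s,\omega_s,\eta_s$ in place of $v,\omega,\eta$, and again $b\,Bv_s-v_s\,Bb=W_s$. Adding the two inequalities and using $|b|\le|v|+|v_s|$ on both sides, we get
\begin{equation}\label{eq:transfer}
\delta_B(b)=\langle\zeta,|b|\rangle\le\big\langle\eta+\eta_s,\,|v|+|v_s|\big\rangle+2\|W_s\|_1 .
\end{equation}
On the other hand, keep only the term $t=s$ in \eqref{eq:delta}. Since $|b||b_s|\ge-\re\overline bb_s$ and $b+b_s=v-v_{s^2}$,
\[
\delta_B(b)\ge-2\mu(s)\re\langle b,b_s\rangle=\mu(s)\big(2\|b\|^2-\|b+b_s\|^2\big)=\mu(s)\Gamma_s(v).
\]
Also $\delta_B(b)\ge0$. The inner product on the right of \eqref{eq:transfer} equals $\langle\eta,\,2|v|+|v_s|+|v_{s^{-1}}|\rangle$. Multiplying \eqref{eq:transfer} by $\mu(s)$ and summing over $s$ gives the result.
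\end{proof}

We use the lemma in three situations. In the first $\eta$ vanishes, in the second $W_s$ vanishes, and in the third both are controlled by the effect of the modulus on one complex function.

\begin{proposition}\label{pr:three}
Let $\lambda\in\mathbb R$.
\begin{itemize}
\item[a)] If $h\ge0$, then $\cR_\mu(h)\le4\|h\|\,\|(B-\lambda)h\|$.
\item[b)] If $Bg=\lambda g$, then $\cR_\mu(g)\le8\,\delta_Q(g)$.
\item[c)] If $v$ is real and $u=v+\ii Bv$, then $\cR_\mu(v)\le32\,\|u\|\,\delta_Q(u)^{1/2}$.
\end{itemize}
\end{proposition}

\begin{proof}
a) Take $\omega=1$. Then $\eta=0$ and $W_s=h\,(B-\lambda)h_s-h_s\,(B-\lambda)h$. Apply the Cauchy--Schwarz inequality.

b) We may assume $g\ne0$, so $|\lambda|\le1$. Here $W_s=0$ and $\eta=(B-\lambda)|g|$. Using $\langle B^k|g|,|g|\rangle=\lambda^k\|g\|^2+\delta_{B^k}(g)$ for $k=1,2$, we find
\[
\big\langle\eta,|g|+B|g|\big\rangle=\delta_{B^2}(g)+(1-\lambda)\delta_B(g)\le4\delta_Q(g).
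\]

c) Let $H=|u|$ and $\rho_t=|H_tu-Hu_t|$, so that $\rho_t^2=2HH_t\,(HH_t-\re\overline uu_t)$. If $A$ is the averaging operator of a central measure $\alpha$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:r}
r_A:=\sum_t\alpha(t)\,\EE\rho_t\le\|u\|\sqrt{2\delta_A(u)} .
\end{equation}
First, $W_t=\im(\overline uu_t)$. Thus $W_t^2=(HH_t)^2-(\re\overline uu_t)^2\le\rho_t^2$, and $\sum_t\mu(t)\|W_t\|_1\le r_B$.

Next, choose $\omega$ with values $\pm1$. At a point where $\omega v_t<0$ we have $vv_t\le0$, and so $\rho_t\ge|H_tv-Hv_t|\ge H|v_t|$. At all other points $|v_t|=\omega v_t$. Therefore
\[
H\,(|v_t|-\omega v_t)\le2\rho_t\quad\text{on }G .
\]
Averaging this with respect to $\mu$, and then with respect to the measure of $B^2$ using $|v|\le H$, we obtain
\[
\langle\eta,H\rangle\le2r_B,\qquad\delta_{B^2}(v)\le2r_{B^2}.
\]
Finally, $|v|+|Bv|\le2H$ and $0\le\eta\le B|v|+|Bv|$, so
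\[
\eta\,(|v|+B|v|)=\eta\,(|v|+|Bv|)+\eta\,(B|v|-|Bv|)\le2\eta H+(B|v|)^2-(Bv)^2 .
\]
The mean of $(B|v|)^2-(Bv)^2$ is $\delta_{B^2}(v)$. Lemma \ref{lem:key} now gives $\cR_\mu(v)\le10r_B+4r_{B^2}$. By \eqref{eq:Q} and \eqref{eq:r}, this is at most $(20+4\sqrt8)\|u\|\delta_Q(u)^{1/2}$.
\end{proof}

To apply these estimates we need $\cR_\mu$ to control the variance, and it is useful to allow passing to a quotient. We call a normal subgroup $N$ \emph{compatible} with $\mu$ if $\mu$ is constant on each coset of $N$ other than $N$ itself. The trivial subgroup is always compatible. We denote by $\mu_N$ the image of $\mu$ in $G/N$, and regard $P_Nv$ as a function on $G/N$.

\begin{definition}
Let $\nu>0$. A central measure $\mu$ is \textbf{$\nu$-rigid} if for every $v\in L^2(G)$ there is a compatible normal subgroup $N$ such that $\cR_{\mu_N}(P_Nv)\ge\nu\Var v$.
\end{definition}

\begin{corollary}\label{cor:rigid}
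Let $\mu$ be $\nu$-rigid.
\begin{itemize}
\item[a)] If $h\ge0$ and $\lambda\in\mathbb R$, then $\nu\Var h\le4\|h\|\,\|(B-\lambda)h\|$.
\item[b)] If $v$ is real, $\EE v=0$ and $u=v+\ii Bv$, then $\delta_Q(u)\ge2^{-12}\nu^2\|u\|^2$.
\end{itemize}
\end{corollary}

\begin{proof}
The projection $P_N$ commutes with $B$ and preserves real and nonnegative functions. On its range, $B$ is the averaging operator of $\mu_N$. So a) follows from Proposition \ref{pr:three} a) on $G/N$.

For b), choose $N$ for $v$ and let $w=P_Nu=P_Nv+\ii BP_Nv$. Proposition \ref{pr:three} c) on $G/N$ gives
\[
\tfrac12\nu\|u\|^2\le\nu\|v\|^2\le32\|u\|\,\delta_Q(w)^{1/2}.
\]
It remains to see that $\delta_Q(w)\le\delta_Q(u)$. The measure $\mu$ is the sum of a measure supported in $N$ and a measure that is constant on all cosets of $N$. Hence the same is true of the measure of $Q$, which is therefore constant on each coset other than $N$. We compare the sums \eqref{eq:delta} for $w$ and $u$ coset by coset. The terms with $t\in N$ vanish for $w$. On any other coset $tN$ we use
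\[
\frac1{|N|}\sum_{y\in N}\EE\big(|u||u_{ty}|-\re\overline uu_{ty}\big)=\EE\big(P_N|u|\,(P_N|u|)_t-\re\overline ww_t\big)\ge\EE\big(|w||w_t|-\re\overline ww_t\big).\qedhere
\]
\end{proof}

\section{Construction of rigid measures}\label{sec:rigid}

\begin{example}\label{ex:Sn}
Let $\mu$ be uniform on a conjugacy class of $D$ involutions. Then $\cR_\mu(v)=\frac4D\cE_B(v)$. For the transpositions of $S_n$ we have $D=\binom n2$, and $\lambda_\pi\le1-\frac2{n-1}$ for all nontrivial $\pi$ (see \cite{DS}). So this measure is $16n^{-3}$-rigid.
\end{example}

A general group need not be generated by one small class, and the elements of its small classes may have large order. We deal with both difficulties in this section.

\begin{definition}
A \textbf{$\kappa$-chain} of length $\ell$ is a sequence of normal subgroups $\{1\}=N_0\subsetneq N_1\subsetneq\dots\subsetneq N_\ell=G$ such that each $N_i/N_{i-1}$ is generated by a conjugacy class $C_i$ of $G/N_{i-1}$ with $|C_i|\le\kappa$. We denote by $\kappa(G)$ the least $\kappa$ for which a $\kappa$-chain exists.
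\end{definition}

Note that $\ell\le\log_2|G|$. Nilpotent groups have $\kappa(G)=1$, dihedral groups have $\kappa(G)\le2$, and $\kappa(G\times G')\le\max\{\kappa(G),\kappa(G')\}$. For a simple group, $\kappa(G)$ is the size of the smallest nontrivial conjugacy class.

The first lemma rests on the rearrangement argument of Dietzmann's lemma \cite[14.5.7]{Robinson}. For a conjugacy class $C$ put
\[
\cD_C(f)=\frac1{|C|}\sum_{s\in C}\|f-P_{\langle s\rangle}f\|^2 .
\]

\begin{lemma}\label{lem:dietz}
If $K$ is the subgroup generated by $C$, then $\|f-P_Kf\|^2\le2|C|^2\,\cD_C(f)$.
\end{lemma}

\begin{proof}
Let $C=\{s_1,\dots,s_D\}$ and $y\in K$. Among the shortest words in $s_1,\dots,s_D$ with product $y$, take the lexicographically first. It has no consecutive letters $s_js_i$ with $j>i$, because they could be replaced by $s_i(s_i^{-1}s_js_i)$. Thus $y=s_1^{a_1}\cdots s_D^{a_D}$, and
\[
\|f-f_y\|\le\sum_{i=1}^D\|f-f_{s_i^{a_i}}\|\le2\sum_{i=1}^D\|f-P_{\langle s_i\rangle}f\|\le2D\,\cD_C(f)^{1/2}.
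\]
The average of $\|f-f_y\|^2$ over $y\in K$ is $2\|f-P_Kf\|^2$.
\end{proof}

\begin{lemma}\label{lem:exp}
There are integers $e_1,\dots,e_M$, with $M\le30\log_2|G|$, such that for every element $s$ of a quotient of $G$ and every function $f$ on that quotient,
\[
\frac1M\sum_{l=1}^M\Gamma_{s^{e_l}}(f)\ge\|f-P_{\langle s\rangle}f\|^2 .
\]
\end{lemma}

\begin{proof}
The eigenvalues of the unitary operator $f\mapsto f_s$ have the form $e^{\ii\vartheta}$ with $\vartheta\in\frac{2\pi}{|G|}\mathbb Z$. The quadratic form $\Gamma_{s^e}$ is diagonal in an orthonormal eigenbasis, with coefficients $2w(e\vartheta)$, where $w(x)=1-2\cos x+\cos2x\in[-\frac12,4]$. So it is enough to have $\frac1M\sum_lw(e_l\vartheta)\ge\frac12$ whenever $e^{\ii\vartheta}\ne1$.

Choose the $e_l$ independently and uniformly modulo $|G|$. For each such $\vartheta$ the expectation of $w(e_l\vartheta)$ is at least $1$. By Hoeffding's inequality \cite{Hoeffding}, the required bound fails with probability at most $\exp(-2M/81)$. For $M=\lceil41\ln|G|\rceil$ this is less than $1/|G|$, and a union bound finishes the proof.
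\end{proof}

Fix a $\kappa$-chain. Let $\mu_{il}$ be the distribution of $s^{\pm e_l}$, where $s$ is uniform in $C_i$ and the sign is uniform. This is a central measure on $G/N_{i-1}$, and its nonzero values are at least $1/(2\kappa)$. Since $\Gamma_{t^{-1}}=\Gamma_t$, Lemma \ref{lem:exp} gives, for functions $f$ on $G/N_{i-1}$,
\begin{equation}\label{eq:layer}
\frac1M\sum_{l=1}^M\sum_t\mu_{il}(t)\,\Gamma_t(f)\ge\cD_{C_i}(f).
\end{equation}
Let $\widetilde\mu_{il}$ be the central measure on $G$ that is constant on the cosets of $N_{i-1}$ and has image $\mu_{il}$. It is supported in $N_i$.

\begin{proposition}\label{pr:rigid}
The measure $\mu=\frac1{\ell M}\sum_{i,l}\widetilde\mu_{il}$ is $\nu$-rigid with $\nu=(120\,\kappa^3\ell^3\log_2|G|)^{-1}$.
\end{proposition}

\begin{proof}
Given $v$, the functions $P_{N_{i-1}}v-P_{N_i}v$ are orthogonal and add up to $v-\EE v$. Choose $i$ such that $\|P_{N_{i-1}}v-P_{N_i}v\|^2\ge\ell^{-1}\Var v$, and put $N=N_{i-1}$. The measures $\widetilde\mu_{i'l}$ are supported in $N$ for $i'<i$, and are constant on the cosets of $N$ for $i'\ge i$. So $N$ is compatible with $\mu$.

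We have $\mu_N\ge\frac1{\ell M}\sum_l\mu_{il}$, and the nonzero values of the right-hand side are at least $1/(2\kappa\ell M)$. By \eqref{eq:layer} and Lemma \ref{lem:dietz},
\[
\cR_{\mu_N}(P_Nv)\ge\frac{\cD_{C_i}(P_Nv)}{2\kappa\ell^2M}\ge\frac{\|P_{N_{i-1}}v-P_{N_i}v\|^2}{4\kappa^3\ell^2M}\ge\frac{\Var v}{4\kappa^3\ell^3M}.\qedhere
\]
\end{proof}

\section{Energy decay of the invariant $G$-scattering transform}\label{sec:upper}

In the first two subsections $\mu$ is a $\nu$-rigid measure, $B$ is its averaging operator, and $\lambda_\pi$ are the eigenvalues of $B$.

\subsection{A single wavelet}

\begin{theorem}[\textbf{One wavelet suffices}]\label{th:single}
Let $0<a\le1$, and let $\gamma$ be an invariant kernel such that
\begin{equation}\label{eq:chirp}
\gamma_1(\pi)=a\,\frac{1+\ii\lambda_\pi}{\sqrt{1+\lambda_\pi^2}}\qquad\text{for all nontrivial }\pi .
\end{equation}
Then $\tau(\gamma)\le2+2^{13}(a\nu)^{-2}$. For $a=1$ one can take $J=1$.
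\end{theorem}

\begin{proof}
If $h$ is real, then $\psi_1*h=v+\ii Bv$, where $v=a(I+B^2)^{-1/2}(h-\EE h)$ is real and has mean zero. Moreover $\|\psi_1*h\|^2=a^2\Var h$. By Corollary \ref{cor:rigid} b),
\[
\delta_Q(\psi_1*h)\ge2^{-12}(a\nu)^2\Var h .
\]
Let $F_m=\sum_{p\in\Lambda^m}\cE_Q(U[p]f)$, so that $0\le F_m\le\|f\|^2$. For $m\ge1$ all the functions $U[p]f$ are real. Then \eqref{eq:balance} and \eqref{eq:energy} give
\[
F_m-F_{m+1}\ge2^{-12}(a\nu)^2E_{m+1}(f).
\]
Hence $\sum_{m\ge2}E_m(f)\le2^{12}(a\nu)^{-2}\|f\|^2$. As $E_m(f)$ is nonincreasing in $m$, we get $(m-1)E_m(f)\le2^{12}(a\nu)^{-2}\|f\|^2$, and the result follows.
\end{proof}

Combining this with Proposition \ref{pr:rigid} and Example \ref{ex:Sn}, we obtain our main result.

\begin{corollary}[\textbf{Polynomial size}]\label{cor:main}
Every nontrivial finite group has an invariant kernel with $J=1$ and
\[
\tau(\gamma)\le C\,\kappa(G)^6(\log_2|G|)^8 .
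\]
On $S_n$, the kernel \eqref{eq:chirp} with $a=1$ and $\lambda_\pi=\chi^\pi((1\,2))/d_\pi$ has $\tau(\gamma)\le2+32n^6$.
\end{corollary}

\begin{remark}
Theorem \ref{th:single} assumes nothing about $\gamma_2,\dots,\gamma_J$. Starting from any invariant kernel, one may multiply its wavelets $\psi_j$, $j\ge1$, by $\sqrt{1-a^2}$ and add the wavelet \eqref{eq:chirp}. This gives fast decay with no change in the low-pass filter.
\end{remark}

\subsection{Multiresolution wavelets}

The kernel \eqref{eq:chirp} records the frequency in its phase, whereas the kernels of spectral graph wavelets are usually nonnegative. For these the mechanism is different. Each layer narrows, on average, the spectrum of the propagated signals. But these signals are nonnegative, so by Corollary \ref{cor:rigid} a) they can have a narrow spectrum only if they are almost constant.

\begin{theorem}[\textbf{Multiresolution kernels}]\label{th:multi}
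Let $\gamma$ be an invariant kernel. Suppose that there are $c_0,\dots,c_J\in[0,1]$, $\theta>0$ and $r\ge1$ such that $T(\pi)=\sum_{j=0}^Jc_j|\gamma_j(\pi)|^2$ satisfies
\[
T(\pi)-T(\pi')\ge\theta\,(\lambda_\pi-\lambda_{\pi'})^r\qquad\text{whenever }\lambda_\pi>\lambda_{\pi'} .
\]
Then $\tau(\gamma)\le2+4\theta^{-2}(8/\nu)^{2r+2}$.
\end{theorem}

\begin{proof}
For $g\ne0$ put
\[
\lambda(g)=\frac{\langle Bg,g\rangle}{\|g\|^2},\qquad\Psi(g)=\|g\|^2\big(4-(1+\lambda(g))^2\big),
\]
and let $\lambda(0)=\Psi(0)=0$. Then $0\le\Psi(g)\le4\|g\|^2$, and $\Psi(|g|)\le\Psi(g)$ by \eqref{eq:delta}.

Let $h\ge0$ with $\|h\|=1$. For $0\le j\le J$ put $u_j=\psi_j*h$ and $w_j=\|u_j\|^2$. Then $\sum_jw_j=1$ and $\sum_jw_j\lambda(u_j)=\lambda(h)$. Therefore
\[
\Psi(h)-\sum_{j=1}^J\Psi(U[j]h)\ge\Psi(h)-\sum_{j=0}^J\Psi(u_j)=\sum_{j=0}^Jw_j\big(\lambda(u_j)-\lambda(h)\big)^2\ge Z^2,
\]
where $Z=\sum_jc_jw_j(\lambda(u_j)-\lambda(h))$. Let $\beta_\pi=\|\Pi_\pi h\|^2$. These numbers form a probability distribution under which $\lambda_\pi$ has mean $\lambda(h)$ and standard deviation $\sigma=\|(B-\lambda(h))h\|$. By the hypothesis and Jensen's inequality,
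\begin{align*}
Z=\sum_\pi\beta_\pi T(\pi)(\lambda_\pi-\lambda(h))&=\frac12\sum_{\pi,\pi'}\beta_\pi\beta_{\pi'}\big(T(\pi)-T(\pi')\big)(\lambda_\pi-\lambda_{\pi'})\\
&\ge\frac\theta2(2\sigma^2)^{(r+1)/2}\ge\theta\sigma^{r+1}.
\end{align*}
Corollary \ref{cor:rigid} a) gives $\sigma\ge\frac\nu4\Var h$. By homogeneity, every nonzero $h\ge0$ satisfies
\[
\Psi(h)-\sum_{j=1}^J\Psi(U[j]h)\ge\theta^2\|h\|^2\Big(\frac{\nu\Var h}{4\|h\|^2}\Big)^{2r+2}.
\]

Now let $\|f\|=1$, put $F_m=\sum_{p\in\Lambda^m}\Psi(U[p]f)\in[0,4]$, and suppose that $E_{K+1}(f)>\frac12$. For $1\le m\le K$, sum the last inequality over $h=U[p]f$, $p\in\Lambda^m$. Jensen's inequality and \eqref{eq:energy} give
\[
F_m-F_{m+1}\ge\theta^2E_m(f)\Big(\frac{\nu E_{m+1}(f)}{4E_m(f)}\Big)^{2r+2}\ge\theta^2\Big(\frac\nu8\Big)^{2r+2}.
\]
Summing over $m$ yields $K\le4\theta^{-2}(8/\nu)^{2r+2}$.
\end{proof}

\begin{example}\label{ex:diffusion}
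Let $J\ge2$ and $t_\pi=(1+\lambda_\pi)/2$. For nontrivial $\pi$, take nonnegative $\gamma_j(\pi)$ with
\[
\gamma_1(\pi)^2=1-t_\pi,\qquad\gamma_j(\pi)^2=t_\pi^{2^{j-2}}-t_\pi^{2^{j-1}}\quad(1<j<J),\qquad\gamma_J(\pi)^2=t_\pi^{2^{J-2}} .
\]
These are the tight diffusion wavelets of \cite{Perlmutter}, with the mean split off from the coarsest filter. Choosing $c_1=0$ and $c_j=1$ for $j\ne1$ gives $T(\pi)=t_\pi$. So Theorem \ref{th:multi} applies with $\theta=\frac12$ and $r=1$. For the transpositions of $S_n$ we get $\tau(\gamma)\le2+n^{12}$, for every $J\ge2$.
\end{example}

\subsection{Networks of unrestricted width}

Part b) of Proposition \ref{pr:three} gives a better power of $\kappa$, at the price of a branching network.

\begin{proposition}\label{pr:wide}
Suppose that $G$ has a $\kappa$-chain of length $\ell$, and let $\gamma$ be an invariant kernel in which each $\gamma_j$ is supported on one representation. Then
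\[
E_{m+1}(f)\le32\kappa^3(2\kappa^2)^\ell\Big(1-\frac1{64\kappa}\Big)^m\|f\|^2 .
\]
In particular $\tau(\gamma)\le C\kappa\,\ell\log(2\kappa)$.
\end{proposition}

\begin{proof}
Let $B_{il}$ be the averaging operator of $\widetilde\mu_{il}$, and $Q_i=\frac1{4M}\sum_l(I+B_{il})^2$. Put $\epsilon=1/(2\kappa^2)$ and $A=z\sum_{i=1}^\ell\epsilon^iQ_i$, where $z\ge1$ makes this a convex combination.

Let $g\in V_\pi$ with $\pi$ nontrivial. Choose $i$ so that $\pi$ is trivial on $N_{i-1}$ but not on $N_i$. Then $g$ is a function on $G/N_{i-1}$ and $P_{N_i}g=0$. Writing $\cD=\cD_{C_i}(g)$, Lemma \ref{lem:dietz} gives $\epsilon\|g\|^2\le\cD$. By Proposition \ref{pr:three} b) on $G/N_{i-1}$ and \eqref{eq:layer},
\[
8\,\delta_{Q_i}(g)\ge\frac1M\sum_l\cR_{\mu_{il}}(g)\ge\frac{\cD}{2\kappa},\qquad\text{so}\qquad\delta_A(g)\ge\frac{z\epsilon^i\cD}{16\kappa}.
\]
We have $\cE_{Q_{i'}}(g)=0$ for $i'<i$. By \eqref{eq:Q}, $\cE_{Q_i}(g)\le2\cD$, and $\cE_{Q_{i'}}(g)\le\|g\|^2\le\cD/\epsilon$ for $i'>i$. Hence $\cE_A(g)\le4z\epsilon^i\cD$. It follows that
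\[
\delta_A(g)\ge\frac{\cE_A(g)}{64\kappa},\qquad\cE_A(g)\ge\delta_A(g)\ge\frac{\epsilon^\ell}{32\kappa^3}\|g\|^2 .
\]
By the first inequality and \eqref{eq:balance}, $F_m=\sum_{p\in\Lambda^m}\cE_A(U[p]f)$ is at most $(1-\frac1{64\kappa})^m\|f\|^2$. By the second, the orthogonality of the spaces $V_\pi$, and \eqref{eq:energy}, $E_{m+1}(f)\le32\kappa^3\epsilon^{-\ell}F_m$.
\end{proof}

\section{Lower bounds for the depth}\label{sec:lower}

\subsection{Two obstructions}

\begin{lemma}\label{lem:two}
Let $\gamma$ be an invariant kernel and let $X\subset G$ have density $\xi=|X|/|G|\in(0,\frac12]$. If $g=\mathbf 1_X-\xi$ is an eigenvector of the convolution with each $\psi_j$, then $\tau(\gamma)\ge1/(8\xi)$. The hypothesis holds for every invariant kernel if $X$ and $G\setminus X$ are the two double cosets of a pair of subgroups $H,K$.
\end{lemma}

\begin{proof}
Let $\psi_j*g=z_jg$. Since $\EE g=0$, we have $\sum_{j\ge1}|z_j|^2=1$. The function $|g|$ is the sum of $(1-2\xi)g$ and a constant. So $U[j]g=|z_j||g|$ and $U[j]|g|=(1-2\xi)|z_j||g|$. Thus for $m\ge1$,
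\[
E_m(g)=(1-2\xi)^{2(m-1)}\|g\|^2\ge(1-4m\xi)\|g\|^2,
\]
which gives the bound. In the case of two double cosets, $g$ spans the space of functions of mean zero that are left $H$-invariant and right $K$-invariant. Convolution with a class function preserves this space.
\end{proof}

For instance, if $J=1$ and $\gamma_1=1$ on all nontrivial representations, the choice $X=\{1\}$ gives $\tau(\gamma)\ge|G|/8$. This kernel differs from that of Corollary \ref{cor:main} only in its phase.

\begin{lemma}\label{lem:approx}
Let $\gamma$ be an invariant kernel, and let $\Sigma$ be a nonempty set of nontrivial representations on which each $\gamma_j$ is constant. If $h\ge0$, $\|h\|=1$ and $\sum_{\pi\notin\Sigma}\|\Pi_\pi h\|^2\le\varepsilon^2$, then $\tau(\gamma)\ge1/(8\varepsilon)$.
\end{lemma}

\begin{proof}
Let $z_j$ be the value of $\gamma_j$ on $\Sigma$. Then $\sum_{j\ge1}|z_j|^2=1$ and
\[
\sum_{j\ge1}\big\|U[j]h-|z_j|h\big\|^2\le\sum_{j\ge1}\|\psi_j*h-z_jh\|^2\le4\varepsilon^2 .
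\]
The map $f\mapsto(U[p]f)_{p\in\Lambda^{m-1}}$ is $1$-Lipschitz and positively homogeneous. Hence
\[
E_m(h)^{1/2}\ge\Big(\sum_{j\ge1}E_{m-1}(|z_j|h)\Big)^{1/2}-2\varepsilon=E_{m-1}(h)^{1/2}-2\varepsilon .
\]
By induction $1-2\varepsilon\,\tau(\gamma)\le2^{-1/2}$, which implies the claim.
\end{proof}

\subsection{Finite simple groups}

The next proof uses the classification of finite simple groups, and the following standard facts about a simple group $G$ of Lie type whose $BN$-pair has rank $d$ (see \cite[Chapters 2 and 6]{Carter} and \cite[Section 9.4]{BCN}).
\begin{itemize}
\item[i)] Let $\mathcal B$ be a Borel subgroup, $W$ the Weyl group and $w_0$ its longest element. Then $[G:\mathcal B]=\sum_{w\in W}q_w$, where $q_w=|\mathcal Bw\mathcal B|/|\mathcal B|$. If $q_*$ is the least $q_s$ over the simple reflections $s$, then $q_w\le q_{w_0}/q_*$ for $w\ne w_0$. The Steinberg representation is irreducible, has degree $q_{w_0}$, and occurs once in the permutation representation on $G/\mathcal B$. If $d\le8$, then $|W|\le C$ and $|G|\le q_*^C$.
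\item[ii)] If $d\ge9$, then $G$ is a classical group whose natural module has dimension at most $2d+2$ over a field $\mathbb F_q$. A long root element $x$ has $\operatorname{rank}(x-1)\le2$ on this module. If $G$ is not linear, a maximal totally singular subspace contains a proportion $1/(q^{d-1+e}+1)$ of the singular points, where $e\ge0$ depends on the type.
\item[iii)] The double cosets of two standard parabolic subgroups correspond bijectively to the double cosets of the associated subgroups of $W$.
\end{itemize}

\begin{theorem}[\textbf{Optimal depth on simple groups}]\label{th:simple}
Let $G$ be a nonabelian finite simple group, and let $\kappa$ be the size of its smallest nontrivial conjugacy class. Every invariant kernel, with any number of wavelets, has $\tau(\gamma)\ge c\,\kappa^c$. Some invariant kernel with one wavelet has $\tau(\gamma)\le C\kappa^{10}$.
\end{theorem}

\begin{proof}
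The group $G$ has a $\kappa$-chain of length one. It acts faithfully on its smallest nontrivial class, so $\log_2|G|\le\log_2\kappa!\le\kappa^2$. The upper bound follows from Proposition \ref{pr:rigid} and Theorem \ref{th:single}.

For the lower bound we may ignore finitely many groups, because $\tau(\gamma)\ge1$. Three cases remain.

\emph{Alternating groups.} The group $A_n$ is doubly transitive. Lemma \ref{lem:two}, with $H=K$ the stabilizer of a point, gives $\tau(\gamma)\ge n/8$. The $3$-cycles show that $\kappa\le n^3$.

\emph{Lie type with $d\le8$.} Let $h$ be the indicator function of $\mathcal B$, normalized in $L^2(G)$. Then $\|\Pi_\pi h\|^2=d_\pi m_\pi/[G:\mathcal B]$, where $m_\pi$ is the multiplicity of $\pi$ in the permutation representation on $G/\mathcal B$. By i), Lemma \ref{lem:approx} applies with $\Sigma$ consisting of the Steinberg representation and $\varepsilon^2=|W|/q_*$. So $\tau(\gamma)\ge c\,q_*^{1/2}$, while $\kappa\le|G|\le q_*^C$.

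\emph{Lie type with $d\ge9$.} If $G$ is linear, it is doubly transitive on the projective space of dimension $d$, and we let $H=K$ be the stabilizer of a point. Otherwise let $H$ be the stabilizer of a maximal totally singular subspace, and $K$ that of a singular point in it. By iii), their double cosets correspond to the orbits of $S_d$ on the $2d$ vectors $(0,\dots,\pm1,\dots,0)$, so there are two. In both cases one double coset has density at most $q^{-(d-1)}$, and Lemma \ref{lem:two} gives $\tau(\gamma)\ge q^{d-1}/8$. There are at most $q^{4n}$ matrices of size $n\times n$ and rank at most $2$. So by ii), $\kappa\le q^{8d+8}\le q^{10(d-1)}$.
\end{proof}

\begin{remark}
In the last case $\log|G|\le Cd^2\log q$. So the proof gives $\tau(\gamma)\ge c\exp(c\sqrt{\log|G|})$ for all simple groups of Lie type. Since $\kappa(A_n)\le n^3$, a family of distinct nonabelian finite simple groups has invariant networks of depth polynomial in $\log|G|$ if and only if all but finitely many of its members are alternating.
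\end{remark}

\section{Symmetric and affine groups}\label{sec:examples}

We end with the two families of noncommutative groups used in the experiments of \cite{ABH}.

\subsection{Symmetric groups}

Let $B$ be the averaging operator of the transpositions of $S_n$, with eigenvalues $\lambda_\pi$. The next result shows that the strict monotonicity in Theorem \ref{th:multi} cannot be dropped. Its proof uses the martingale structure of character ratios, known from the work of Fulman \cite{Fulman}.

\begin{theorem}[\textbf{Exponential depth}]\label{th:shannon}
For each nonempty open interval $\mathcal I\subset(0,1)$ there is $c_{\mathcal I}>0$ with the following property. If $n$ is large and $\gamma$ is an invariant kernel on $S_n$ such that each $\gamma_j$ is constant on $\Sigma=\{\pi:\lambda_\pi\in\mathcal I\}$, then $\tau(\gamma)\ge e^{c_{\mathcal I}n}$.
\end{theorem}

\begin{proof}
Write $\mathcal I=(\lambda-2t,\lambda+2t)$ and $k=\lfloor n\sqrt\lambda\rfloor$. Let $h$ be the normalized indicator function of $S_k\subset S_n$. The Jucys--Murphy operators $X_if=\sum_{a<i}f_{(a\,i)}$, $1\le i\le n$, are self-adjoint, commute with each other, have norm less than $n$, and add up to $\binom n2B$. Regard them as random variables distributed according to the joint spectral measure of $h$.

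For $i\le k$ we have $X_ih=(i-1)h$. Let $i>k$, and let $F$ be a polynomial in $X_1,\dots,X_{i-1}$. Then $Fh$ is supported in $S_{i-1}$, so $X_iFh$ vanishes on $S_{i-1}$, and $\langle X_iFh,h\rangle=0$. Thus $X_{k+1},\dots,X_n$ are martingale differences bounded by $n$. By Azuma's inequality \cite{Azuma}, the event $|B-\binom k2/\binom n2|\ge t$ has probability at most
\[
2\exp\Big(-\frac{t^2\binom n2^2}{2n^3}\Big)\le2e^{-t^2n/32}.
\]
For large $n$ we have $|\binom k2/\binom n2-\lambda|<t$. Hence $\sum_{\pi\notin\Sigma}\|\Pi_\pi h\|^2\le2e^{-t^2n/32}$, and Lemma \ref{lem:approx} applies.
\end{proof}

The dyadic Shannon wavelets of any positive multiple of the Laplacian $I-B$ have at most one jump in the range $0<\lambda<\frac12$. They are therefore constant on $(0,\frac14)$ or on $(\frac14,\frac12)$, and the theorem applies to them. Table \ref{tab:Sn} collects our bounds for $S_n$. Its first line is Lemma \ref{lem:two} for the stabilizer of a point. The optimal depth over all invariant kernels lies between $n/8$ and $Cn^2\log n$, and we do not know its exact order.

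\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Invariant kernel on $S_n$ & Depth\\
\midrule
Any kernel & at least $n/8$\\
One wavelet, $\gamma_1=1$ on nontrivial representations & at least $n!/8$\\
One wavelet, $\gamma_1$ as in \eqref{eq:chirp} & at most $2+32n^6$\\
Dyadic Shannon wavelets & at least $e^{cn}$ for large $n$\\
Tight diffusion wavelets & at most $2+n^{12}$\\
One wavelet for each representation & at most $Cn^2\log n$\\
\bottomrule
\end{tabular}
\caption{Number of layers needed to capture half of the energy of every signal on $S_n$.}
\label{tab:Sn}
\end{table}

\subsection{Affine groups}

Let $p$ be an odd prime. The $p-1$ nontrivial translations form a conjugacy class of $\Aff(\mathbb F_p)$, and the quotient by the subgroup that they generate is cyclic. So there is a $(p-1)$-chain of length two. The group is doubly transitive on $\mathbb F_p$, and Lemma \ref{lem:two} and Proposition \ref{pr:wide} give
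\[
p/8\le\min_\gamma\tau(\gamma)\le Cp\log p .
\]
Thus the power of $\kappa$ in the depth bound of Proposition \ref{pr:wide} is optimal. Unlike the symmetric groups, the affine groups have no invariant $G$-scattering networks of depth polynomial in $\log|G|$.

\begin{thebibliography}{99}

\bibitem{ABH} M.~T. Arias, D.~Barbieri, and E.~Hern\'andez. Scattering networks on noncommutative finite groups. arXiv:2505.20950, 2025.

\bibitem{Azuma} K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem{BCN} A.~E. Brouwer, A.~M. Cohen, and A.~Neumaier. \emph{Distance-Regular Graphs}. Springer, 1989.

\bibitem{Carter} R.~W. Carter. \emph{Finite Groups of Lie Type: Conjugacy Classes and Complex Characters}. Wiley, 1985.

\bibitem{CD} G.~Choquet and J.~Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{C. R. Acad. Sci. Paris}, 250:799--801, 1960.

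\bibitem{ChungYau} F.~R.~K. Chung and S.-T. Yau. A Harnack inequality for homogeneous graphs and subgraphs. \emph{Communications in Analysis and Geometry}, 2:627--640, 1994.

\bibitem{CzajaLi} W.~Czaja and W.~Li. Analysis of time-frequency scattering transforms. \emph{Applied and Computational Harmonic Analysis}, 47:149--171, 2019.

\bibitem{DS} P.~Diaconis and M.~Shahshahani. Generating a random permutation with random transpositions. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 57:159--179, 1981.

\bibitem{FG} H.~F\"uhr and M.~Getter. Energy propagation in scattering convolution networks can be arbitrarily slow. arXiv:2406.05121, 2024.

\bibitem{Fulman} J.~Fulman. Martingales and character ratios. \emph{Transactions of the American Mathematical Society}, 358:4533--4552, 2006.

\bibitem{Getter25} M.~Getter. Digital implementations of deep feature extractors are intrinsically informative. In \emph{International Conference on Sampling Theory and Applications (SampTA)}, 2025. arXiv:2502.15004.

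\bibitem{Getter26} M.~Getter. Universal admissibility for scattering transforms. arXiv:2608.18064, 2026.

\bibitem{Hammond} D.~K. Hammond, P.~Vandergheynst, and R.~Gribonval. Wavelets on graphs via spectral graph theory. \emph{Applied and Computational Harmonic Analysis}, 30:129--150, 2011.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Kato} T.~Kato. Schr\"odinger operators with singular potentials. \emph{Israel Journal of Mathematics}, 13:135--148, 1972.

\bibitem{Mallat} S.~Mallat. Group invariant scattering. \emph{Communications on Pure and Applied Mathematics}, 65:1331--1398, 2012.

\bibitem{Perlmutter} M.~Perlmutter, A.~Tong, F.~Gao, G.~Wolf, and M.~Hirn. Understanding graph neural networks with generalized geometric scattering transforms. arXiv:1911.06253.

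\bibitem{Robinson} D.~J.~S. Robinson. \emph{A Course in the Theory of Groups}. Springer, second edition, 1996.

\bibitem{Waldspurger} I.~Waldspurger. Exponential decay of scattering coefficients. In \emph{International Conference on Sampling Theory and Applications (SampTA)}, pages 143--146, 2017.

\bibitem{WGB} T.~Wiatowski, P.~Grohs, and H.~B\"olcskei. Energy propagation in deep convolutional neural networks. arXiv:1704.03636, 2017.

\bibitem{ZouLerman} D.~Zou and G.~Lerman. Graph convolutional neural networks via scattering. \emph{Applied and Computational Harmonic Analysis}, 49:1046--1074, 2020.

\end{thebibliography}

\end{document}
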